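# Compounding in Multi-Level Fine-Tuning: The Price of Fresh Samples Under a Limited Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Level Fine-Tuning (MLFT) trains one network on many samples from a coarse solver, and then fine-tunes it on fewer, freshly drawn samples from finer solvers. One argument for the method is that later levels correct the errors of earlier ones. We ask what happens to these inherited errors as the number of levels grows. In the Neural Tangent Kernel regime, for Sobolev-type kernels on a torus of dimension at least three, we prove that they grow exponentially. Each steep drop in the sample size multiplies them by a constant $\kappa>1$ that depends only on the dimension and the smoothness. We then solve the budget distribution problem, with matching upper and lower bounds over all allocations. Relative to telescoping methods, MLFT with budget $T$ loses a factor $(\log T)^{\xi+o(1)}$ when the coarse levels dominate the cost, and a factor $\exp((\xi'+o(1))\sqrt{\log T})$ in the balanced case. Both exponents are explicit in $\kappa$, and both are attained by skipping almost every level. Geometric allocations lose a power of $T$. Reusing the inputs across levels removes the loss.

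## 1. Introduction

### 1.1. Background

#### 1.1.1. Multi-level training under a budget

Training data for a solution map $F$ come from numerical solvers $f_1,f_2,\dots$ of increasing accuracy and cost. The MLFT algorithm of Li, Fan, and Ying [1] fits a single network to $M_1$ samples of $f_1$, then to $M_2$ new samples of $f_2$, and so on. Its competitor ML2MC [2] fits a separate network to each difference $f_l-f_{l-1}$ and adds the results. In both cases, one has to distribute a budget $T$ of solver time over the levels.

#### 1.1.2. Inherited errors

In ML2MC, the error made at one level is never touched again. In MLFT, it passes through all later levels. This is presented in [1] as an advantage. The budget is distributed there using the empirically supported estimator

$$\hat g_l=\frac{a_l}{\sqrt{M_l}}\,(b_l+\hat g_{l-1}),$$

in which the inherited error $\hat g_{l-1}$ is damped by a factor of order $M_l^{-1/2}$.

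However, the error left by a large sample oscillates on a scale that a smaller sample cannot resolve. The next level cannot remove this error, and it also interpolates it as if it were noise. The resulting larger error is then noise for the level after that. We ask whether this effect compounds, and how much of it survives the best distribution of the budget.

#### 1.1.3. The price of compounding

Suppose that single-level training converges like $M^{-a}$, and that level $l$ has accuracy $e^{-\beta l}$ and cost $e^{\gamma l}$. Put $\theta=\beta/(a\gamma)$. We obtain the following root mean square errors.

| Regime | ML2MC, or MLFT with nested inputs | MLFT with fresh inputs, best allocation |
|---|---|---|
| $\theta>1$ | $O(T^{-a})$ | $T^{-a}(\log T)^{\frac{\log\kappa}{2\log\theta}+o(1)}$ |
| $\theta=1$ | $O(T^{-a}\log^{1+a}T)$ | $T^{-a}\exp\big((1+o(1))\sqrt{a\log\kappa\,\log T}\big)$ |
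| $\theta<1$ | $O(T^{-\beta/\gamma})$ | $\asymp T^{-\beta/\gamma}$ |

Here $\kappa-1$ is the limiting mean square size of the kernel interpolant of pure unit noise. It governs the answer although the training data contain no noise.

### 1.2. Related work

Complexity theorems with three regimes go back to Giles [3]. They are known for stochastic collocation [4], kernel interpolation [5], and most recently Gaussian processes [6, Theorem 3.3]. These are upper bounds for telescoping methods, in which the levels do not interact, and they correspond to the middle column of the table. In comparison, the levels of MLFT interact, and our bounds are two-sided.

The closest work is by Karakida and Akaho [7]. Using the non-rigorous replica method, they predicted that a second, much smaller task with the same target multiplies the error by a factor larger than one. They called this *self-knowledge forgetting*, and they also derived a spectral recursion for many tasks of equal size. The one-step phenomenon is theirs. We prove it in fixed dimension, show that it compounds along arbitrary sequences of sample sizes, and determine its cost. Rigorous results on products of projections in continual learning [8, 9] concern cyclic or identically distributed tasks, or adversarial ones, rather than shrinking random samples.

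Mallinar et al. [10] predicted that ridgeless kernel regression responds to noise by a bounded, nonzero amount. Lower bounds were proved in [11, 12], and upper bounds with growing factors in [13]. Since our constant is raised to a power, we need its exact asymptotic value and uniformity over oscillatory data. We prove these auxiliary facts from scratch. The proofs borrow inequalities for functions with scattered zeros [14], the idea of treating each hole of a random sample at its own scale [15], and IMS localization [16].

### 1.3. Contribution

1. We determine how one level of fine-tuning acts on an error that it cannot resolve (Section 3.1).
2. We prove that this error grows exponentially in the number of drops in sample size, and identify the sharp base for steep drops (Section 3.2).
3. We solve the budget distribution problem for MLFT, including the constants in the exponents. This is the main result (Section 4.1).
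4. We show that the loss is caused by drawing fresh inputs (Section 4.2).

## 2. Algorithm

### 2.1. Levels and data

The parameter $x$ is uniform on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, where $d\ge3$ is the number of parameters. Let $\phi_k(x)=e^{2\pi ik\cdot x}$. We write $v[k]$ for Fourier coefficients and $\|v\|$ for the $L^2$ norm. The kernel is

$$\Theta(x,x')=\sum_{k\in\mathbb Z^d}\lambda_k\phi_k(x-x'),\qquad \lambda_k=\lambda_{-k}>0,\qquad \lim_{|k|\to\infty}\lambda_k|k|^{2s}=1,\tag{2.1}$$

with $s>d/2$. Its Hilbert space $\mathcal H$ is $H^s(\mathbb T^d)$, with norm $\|v\|_{\mathcal H}^2=\sum_k|v[k]|^2/\lambda_k$. We put $a=s/d>1/2$.

For example, let the input be a sum of $d$ waves with equal amplitudes and random phases. The Neural Tangent Kernel (NTK) of a fully connected ReLU network with biases, of any depth, then satisfies (2.1) up to a constant factor, with $s=(d+1)/2$. This is checked in Section S3. We take scalar outputs. Vector outputs with kernel $\Theta\cdot\mathrm{Id}$ follow by summing over coordinates.

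Fix $\beta,\gamma>0$. One evaluation of $f_l$ costs $e^{\gamma l}$. The solvers are *admissible* if

$$\Delta_l=f_l-f_{l-1},\qquad f_0=0,\qquad \|\Delta_l\|_{\mathcal H}\le e^{-\beta l}\quad(l\ge1).$$

The solution map is $F=\sum_l\Delta_l$. An *allocation* $M=(M_l)_{l\ge1}$ is a finitely supported sequence of nonnegative integers. It need not be monotone, and $M_l=0$ means that level $l$ is skipped.

### 2.2. Multi-Level Fine-Tuning in the kernel regime

Level $l$ draws $M_l$ uniform inputs, independently of each other and of the other levels. Let $P_l$ be the $\mathcal H$-orthogonal projection onto the span of the kernel sections at these inputs, and let $Q_l=I-P_l$. In the NTK regime, training to convergence gives [1, 17]

$$\hat f_l=\hat f_{l-1}+P_l(f_l-\hat f_{l-1}),\qquad \hat f_0=0.$$

We take this recursion as the definition of MLFT. Its output $\hat f$ satisfies

$$F-\hat f=\sum_{l\ge1}\big(\cdots Q_{l+1}Q_l\big)\Delta_l .\tag{2.2}$$

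The error of ML2MC is instead $\sum_lQ_l\Delta_l$. The budget distribution problem asks for

$$g^*(T)=\min\Big\{g(M):\sum_lM_le^{\gamma l}\le T\Big\},\qquad g(M)=\sup_{\text{admissible}}\big(\mathrm E\|F-\hat f\|^2\big)^{1/2}.$$

## 3. Analysis

We first follow an inherited error through one level, and then chain the levels. All proofs are in the supplement.

### 3.1. One level of fine-tuning

Let $P$ and $Q=I-P$ belong to $n$ random inputs. Define

$$\tau_n(j,k)=\mathrm E\,|(Q\phi_k)[j]|^2,\qquad \tau_n(S,k)=\sum_{j\in S}\tau_n(j,k).$$

Translating all inputs by $z$ preserves their law and multiplies $(Q\phi_k)[j]$ by $\phi_{k-j}(z)$. Hence different frequencies $k$ are uncorrelated, and for each fixed $e\in\mathcal H$,

$$\mathrm E\,|(Qe)[j]|^2=\sum_k\tau_n(j,k)\,|e[k]|^2.\tag{3.1}$$

The spectrum of the error therefore evolves by a nonnegative matrix.

**Theorem 3.1.** *There is a constant $\kappa\in(1,\infty)$, depending only on $d$ and $s$, such that the following hold.*

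**(a)** *For all $n\ge1$, $f\in\mathcal H$, and $k$,*

$$\mathrm E\|Qf\|^2\le Cn^{-2a}\|f\|_{\mathcal H}^2,\qquad \tau_n(\mathbb Z^d,k)\le C,\qquad 1-\frac{Cn^{2a}}{(1+|k|)^{2s}}\le\tau_n(k,k)\le1 .$$

**(b)** *If $n\to\infty$ and $|k|/n^{1/d}\to\infty$, then $\tau_n(\mathbb Z^d,k)\to\kappa$. Moreover, the kernel interpolant $u$ of $n$ independent random signs satisfies $\mathrm E\|u\|^2\to\kappa-1$.*

**(c)** *For every $\varepsilon>0$ there are $\eta,n_0>0$ such that $\tau_n(\{|j|\le\eta n^{1/d}\},k)\le\varepsilon$ for all $n\ge n_0$ and all $k$.*

**(d)** *For every $K>0$ there are $b,K',n_0>0$ such that $\tau_n(\{|j|\ge Kn^{1/d}\},k)\ge1+b$ whenever $n\ge n_0$ and $|k|\ge K'n^{1/d}$.*

By (a) and (b), an unresolved error survives, and a new error of relative mean square $\kappa-1$ is added to it. By (c), the new error is again unresolved by a much smaller sample. By (d), a fixed part of it is unresolved even by a sample of comparable size.

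### 3.2. Many levels of fine-tuning

Let $N_l=1+\sum_{i\ge l}M_i$. For $q>1$, call level $l$ a *$q$-drop* if $N_l\ge qN_{l+1}$. Let $J_q$ be the number of $q$-drops.

**Theorem 3.2.** *The constants below are independent of $L$, of $M_1,\dots,M_L$, and of $e\in\mathcal H$.*

**(i)** *For every $q>1$ there are $\rho>1$ and $c,K>0$ such that*

$$\mathrm E\|Q_L\cdots Q_1e\|^2\ge c\,\rho^{J_q}\sum_{|k|\ge KN_1^{1/d}}|e[k]|^2 .$$

*Any prescribed $\rho<\kappa$ can be used when $q$ is large enough.*

**(ii)** *For every $\rho>\kappa$ there are $q,C$ such that, if $M_l\ge qM_{l+1}$ for $l<L$ and $M_L\ge q$, then*

$$\mathrm E\|Q_L\cdots Q_1e\|^2\le C\rho^L\|e\|^2 .$$

Part (i) applies to each individual function and each allocation. In particular, compounding occurs even when all the solvers are identical.

## 4. Budget distribution

### 4.1. Independent inputs

Skipping levels reduces compounding, but it forces expensive solvers to learn corrections that cheaper ones could have supplied. The main theorem resolves this tradeoff.

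**Theorem 4.1.** *Let $\theta=\beta/(a\gamma)$. As $T\to\infty$,*

$$g^*(T)=\begin{cases}T^{-a}\,(\log T)^{\frac{\log\kappa}{2\log\theta}+o(1)},&\theta>1,\\[4pt] T^{-a}\exp\big((1+o(1))\sqrt{a\log\kappa\,\log T}\,\big),&\theta=1.\end{cases}$$

*For every fixed $q>1$, allocations attaining these asymptotics have $J_q\asymp\log\log T$ and $J_q\asymp\sqrt{\log T}$, respectively. If $\theta<1$, then $g^*(T)\asymp T^{-\beta/\gamma}$.*

The allocations in the proof use only the levels $l_j\asymp\theta^j$ when $\theta>1$, and $l_j\asymp j^2$ when $\theta=1$. The geometric allocations customary in multi-level methods are polynomially worse.

**Corollary 4.2.** *For every $q>1$ there is $c>0$ such that, for large $T$, every allocation of cost at most $T$ with $M_l\ge qM_{l+1}$ for all $l$ has $g(M)\ge T^{-a+c}$.*

### 4.2. Nested inputs

Now let $M_1\ge M_2\ge\cdots$, and let level $l$ use the first $M_l$ points of one random sequence. Such nested designs are standard in co-kriging [18]. The function $Q_l\Delta_l$ then vanishes at all later inputs, so the later projections leave it unchanged. Thus (2.2) becomes $\sum_lQ_l\Delta_l$, and the single fine-tuned network equals the ML2MC sum.

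**Proposition 4.3.** *With nested inputs, MLFT attains the errors $O(T^{-a})$, $O(T^{-a}\log^{1+a}T)$, and $O(T^{-\beta/\gamma})$ for $\theta>1$, $\theta=1$, and $\theta<1$, respectively. So does ML2MC.*

## 5. Conclusion

In the kernel regime, fine-tuning on a shrinking sequence of fresh samples amplifies the errors that it inherits. Unless the finest level dominates the cost, no allocation avoids an unbounded loss. The results suggest reusing inputs across levels whenever possible, and otherwise using few, widely spaced levels.

The theorems concern exact interpolation, the mean square error, and translation-invariant kernels with $d\ge3$. We have no closed form for $\kappa$. The results are asymptotic in the number of levels, so they do not conflict with the finite-width experiments of [1], which use at most four levels.

---

# Supplement

## S1. Interpolation at random nodes

The *nodes* $x_1,\dots,x_n$ are independent and uniform, and $h=n^{-1/d}$. Given data $y_i$, let $u$ be the interpolant of least $\mathcal H$-norm. Then $u=Pw$ for every interpolant $w\in\mathcal H$, and $\langle u,v\rangle_{\mathcal H}$ depends only on the nodal values of $v$.

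By *unit data* we mean either $y_i=\phi_k(x_i)$ for some $k$, or independent random signs. Constants never depend on $k$ or $n$.

### S1.1. Cubes and local interpolants

Let $r_0$ be the power of $2$ in $(h/64,h/32]$, and put $r_j=2^jr_0$ as long as $r_j\le1/32$. With $r=r_j$, the cubes of *generation* $j$ and their enlargements are

$$B=z+(-4r,4r)^d,\qquad B^*=z+(-7r,7r)^d,\qquad z\in r\mathbb Z^d/\mathbb Z^d.$$

The *children* of $B$ are the cubes of generation $j-1$ centered in $z+\frac r2\{0,1\}^d$. Their enlargements lie in $B$.

Let $|v|_B$ be the Sobolev–Slobodeckij seminorm of order $s$ on $B^*$, and let $\|v\|_B^2=|v|_B^2+r^{-2s}\|v\|^2_{L^2(B^*)}$. Scaling, Sobolev embedding, and bounded overlap give the standard estimates

$$\sum_B|v|_B^2\le C\|v\|_{\mathcal H}^2,\qquad \sup_{B^*}|v|^2\le Cr^{2s-d}\|v\|_B^2,\tag{S1}$$

$$\Big\|\sum_B\chi_Bv_B\Big\|_{\mathcal H}^2+r^{-2s}\Big\|\sum_B\chi_Bv_B\Big\|^2\le C\sum_B\|v_B\|_B^2.\tag{S2}$$

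The sums run over one generation. The $\chi_B\in C_c^\infty(B^*)$ are rescaled translates of a fixed function.

Split $z+[5r,6r]^d\subset B^*\setminus B$ into $m_0^d$ equal closed subcubes. By equivalence of norms, we can fix $m_0$ so large that no nonzero polynomial of degree less than $s$ has a zero in every subcube. Call $B$ *good* if every subcube contains a node. This fails with probability at most $C\exp(-c2^{jd})$. We have

$$\|v\|_B\le C|v|_B\quad\text{if $B$ is good and $v$ vanishes at the nodes outside $B$.}\tag{S3}$$

Otherwise, after scaling, there would be such functions with $\|v\|_B=1$ and $|v|_B\to0$. By Rellich's theorem, a subsequence would converge in $H^s$, hence uniformly, to a nonzero polynomial of degree less than $s$ with a zero in every subcube.

Next consider the $\nu$ nodes in a fixed cube or ball of diameter $O(h)$. Their data are interpolated by the polynomial $p$, whose size is controlled by $\Omega$:

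$$p(x)=\sum_iy_i\prod_{j\ne i}\frac{(x-x_j)\cdot(x_i-x_j)}{|x_i-x_j|^2},\qquad \Omega=\Big(\sum_i\prod_{j\ne i}\frac{Ch}{|x_i-x_j|}\Big)^2.$$

Indeed, Leibniz's rule gives $h^{|\alpha|}|\partial^\alpha p|\le C\Omega^{1/2}\max|y_i|$ on that set for $|\alpha|\le\lceil s\rceil$.

Given $\nu$ and $x_i$, the factors in the $i$-th product of $\Omega$ are independent. They have bounded moments of order $8/3$, because $8/3<d$. Since $\Pr(\nu=m)\le C^m/m!$, we obtain

$$\mathrm E[\Omega^{4/3}\mid\nu]\le C^\nu,\qquad \mathrm E\,\Omega^{4/3}+\mathrm E[\nu\,\Omega]\le C.\tag{S4}$$

For a cube $D$ of generation $0$, let $p_D$ and $\Omega_D$ refer to the nodes in $D^*$. Take a smooth partition of unity $\psi_D$ subordinate to these cubes, formed by rescaled translates of one function. Then $w=\sum_D\psi_Dp_D$ interpolates all the data, and (S2) gives

$$h^{2s}\|w\|_{\mathcal H}^2+\|w\|^2\le Ch^d\sum_D\Omega_D\max_{x_i\in D^*}|y_i|^2.\tag{S5}$$

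### S1.2. Stability

**Lemma S1.**

1. *For $f\in\mathcal H$, we have $\mathrm E\|Qf\|^2\le Ch^{2s}\|f\|_{\mathcal H}^2$.*
2. *For unit data, we have $\mathrm E\|u\|^2+h^{2s}\mathrm E\|u\|_{\mathcal H}^2\le C$.*
3. *For every $\eta>0$ and all large $n$, the nodes determine a set $G\subset\mathbb T^d$ with two properties. First, $\mathrm E\|1_{G^c}u\|^2\le\eta^2$ for unit data. Second, $\|1_Gv\|\le C_\eta h^s\|v\|_{\mathcal H}$ for every $v$ vanishing at the nodes.*

*Proof.* For part 1, take the data $f(x_i)$, and put $w=f$ and $W=\|f\|_{\mathcal H}^2$. For unit data, take $w$ from (S5) and put $W=h^{-2s}$. In both cases, for each generation,

$$\big(\mathrm E\|w\|_{\mathcal H}^{8/3}\big)^{3/4}+\sum_B\big(\mathrm E|w|_B^{8/3}\big)^{3/4}\le CW.\tag{S6}$$

For $w=f$ this is (S1). For unit data it follows from (S2) and (S4), since $|w|_B$ involves only those $D$ that meet $B^*$. In particular, $\mathrm E\|u\|_{\mathcal H}^2\le CW$, and this remains true for every sample size up to $2n$.

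*Step 1: deleting the nodes in a cube.* Let $u_B$ be the least-norm interpolant of the data outside $B$. Put

$$Z_B=1_{\{B\text{ good}\}}\,|u_B|_B^2.$$

This variable depends only on the nodes and data outside $B$. Choose the cutoffs in (S2) with $\chi_B=1$ on $B$.

Let $B$ be good and put $v_B=u-u_B$. Comparing nodal values shows that $v_B=P(\chi_B(w-u_B))$. So $\|v_B\|_{\mathcal H}\le C|w-u_B|_B$ by (S2) and (S3). Applying (S3) to $u-w$ now gives

$$\|u-w\|_B^2\le C\big(|w|_B^2+Z_B\big).\tag{S7}$$

Moreover, $v_B$ is $\mathcal H$-orthogonal to $u_B$ and has the same nodal values as $\chi_Bv_B$. Summing over the good cubes of one generation, and using (S1)–(S3),

$$\sum\|v_B\|_{\mathcal H}^2=\Big\langle u,\sum\chi_Bv_B\Big\rangle_{\mathcal H}\le C\|u\|_{\mathcal H}\Big(\sum\|v_B\|_{\mathcal H}^2\Big)^{1/2}.$$

Since $u_B=u-v_B$, every configuration of nodes, of any size, satisfies

$$\sum_BZ_B\le C\|u\|_{\mathcal H}^2.\tag{S8}$$

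*Step 2: decoupling.* Let $V_B$ be the indicator that some child of $B$ is not good, with $V_B=1$ in generation $0$. It depends only on the nodes inside $B$.

Fix a generation $j$. Let $\bar Z_B(m)$ be the mean of $Z_B$ given that exactly $m$ nodes lie outside $B$. It does not depend on the total sample size. For $m\le n$, choose $n'\le2n$ such that $m$ is a mode of $\mathrm{Bin}(n',1-|B|)$. This is possible because the mode $\lfloor(n'+1)(1-|B|)\rfloor$ increases in steps of at most one, and $|B|\le1/2$.

By Markov's inequality, the mode has probability at least $1/(8n|B|+2)$. Taking expectations in (S8) with $n'$ nodes therefore gives

$$\sum_B\bar Z_B(m)\le C2^{jd}W\qquad(m\le n).$$

Given the number of nodes in $B$, the variables $V_B$ and $Z_B$ are independent. The joint law of that number and $V_B$ is the same for all $B$ in the generation. Hence $\sum_B\mathrm E[V_BZ_B]\le C2^{jd}W\Pr(V_B=1)$. Adding the bound from (S6) and Hölder's inequality,

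$$\sum_B\mathrm E\big[V_B(|w|_B^2+Z_B)\big]\le CW\exp(-c2^{jd}).\tag{S9}$$

*Step 3: summing over generations.* Let $G_I$ be the union of the good cubes of generations below $I$, so that $G_0=\emptyset$.

Except with probability $Ce^{-cn}$, all cubes of the last generation are good. In that case, start from a cube of generation $0$ containing a given point and pass to parents until a good cube is reached. This shows that $G_I^c$ is covered by good cubes of generations $j\ge I$ with $V_B=1$. On the exceptional event we use $\|u-w\|\le C\|w\|_{\mathcal H}$ and (S6). By (S7) and (S9),

$$\mathrm E\|1_{G_I^c}(u-w)\|^2\le Ch^{2s}W\Big(\sum_{j\ge I}4^{sj}e^{-c2^{jd}}+e^{-cn}\Big).$$

Taking $I=0$ and using (S5) proves parts 1 and 2.

For unit data, (S4) gives $\sup_x\mathrm E|w(x)|^{8/3}\le C$. Also $\Pr(x\notin G_I)\le C(e^{-c2^{Id}}+e^{-cn})$. So $\mathrm E\|1_{G_I^c}w\|^2$ is small for large $I$ and $n$, and therefore so is $\mathrm E\|1_{G_I^c}u\|^2$. Finally, (S1) and (S3) give $\|1_{G_I}v\|\le C2^{sI}h^s\|v\|_{\mathcal H}$ when $v$ vanishes at the nodes. This proves part 3. ∎

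### S1.3. Locality

**Lemma S2.** *For $0<\epsilon<1$ there are a radius $R$ and a real measurable function $\Lambda$, depending only on $\epsilon,d,s$, with the following properties. For $x\in\mathbb T^d$ and large $n$, let $Y$ be the set of rescaled nodes $t_i=(x_i-x)/h$ with $|t_i|<2R$. Put*

$$u_\epsilon(x)=\sum_{t_i\in Y}y_i\,\Lambda(t_i;Y).$$

*Then $\sum_i|\Lambda(t_i;Y)|\le C_\epsilon\Omega^{1/2}$, where $\Omega$ refers to these nodes. Moreover,*

$$\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\ \sup_{\text{unit data}}\mathrm E\|u-u_\epsilon\|^2=0 .$$

*Proof.* On $\mathbb R^d$, put $\mu(\xi)=|\xi|^{2s}+\epsilon$ and $\mathcal E(v)=\int\mu|\widehat v|^2$. Define $\delta>0$ by $(1+\delta)^4=1+\epsilon^2$.

Fix a real smooth $\chi_1$, compactly supported in the open unit ball, with $\int\chi_1^2=1$. Put $\chi=R^{-d/2}\chi_1(\cdot/R)$. The even function $\zeta\mapsto\sup_\xi\mu(\xi+\zeta)/\mu(\xi)$ grows at most polynomially and tends to $1$ at $0$. So we can choose $R$ such that

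$$\mu^{\pm1}*|\widehat\chi|^2\le(1+\delta)\,\mu^{\pm1}.$$

For periodic $f$, write $f_z(t)=\chi(t)f(z+ht)$. Its Fourier transform is $\sum_kf[k]\phi_k(z)\widehat\chi(\xi-hk)$. Parseval's identity in $z$ gives

$$\int_{\mathbb T^d}\!\int_{\mathbb R^d}\mu^{\pm1}|\widehat{f_z}|^2\,d\xi\,dz\le(1+\delta)\sum_k\mu(hk)^{\pm1}|f[k]|^2.\tag{S10}$$

*The local rule.* Let $v_z\in H^s(\mathbb R^d)$ minimize $\mathcal E$ subject to $v_z(t)=\chi(t)y_i$ at each point $t=(x_i-z)/h$ with $|t|<R$. Define

$$u_\epsilon(x)=\int\chi(t)\,v_{x-ht}(t)\,dt .$$

Each $v_z$ is a kernel interpolant on $\mathbb R^d$, hence linear in the data and measurable in the nodes. So $u_\epsilon$ has the stated form.

For $z=x-ht$ with $|t|<R$, the function $\chi\cdot p(z+h\,\cdot)$ is a competitor for $v_z$, where $p$ interpolates the data within distance $2Rh$ of $x$. Thus $\sup|v_z|^2\le C_\epsilon\mathcal E(v_z)\le C_\epsilon\Omega\max|y_i|^2$. This is the bound on $\Lambda$.

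The function $u_\epsilon$ is continuous, by dominated convergence in the variable $z$. It interpolates the data, because $u_\epsilon(x_i)=y_i\int\chi^2=y_i$.

*Near minimality.* For a trigonometric polynomial $f$, we have $\int u_\epsilon\bar f=\iint v_z\overline{f_z}\,dt\,dz$. Cauchy–Schwarz and (S10) for $\mu^{-1}$ give, by duality, the first inequality in

$$\sum_k\mu(hk)|u_\epsilon[k]|^2\le(1+\delta)\int\mathcal E(v_z)\,dz\le(1+\delta)^2\sum_k\mu(hk)|u[k]|^2.$$

The second holds by (S10) for $\mu$, since $\chi\cdot u(z+h\,\cdot)$ is a competitor for $v_z$.

By (2.1), the ratio of $\mu(hk)$ to $h^{2s}/\lambda_k+\epsilon$ tends to $1$ uniformly in $k$ as $n\to\infty$. For large $n$, therefore,

$$h^{2s}\|u_\epsilon\|_{\mathcal H}^2+\epsilon\|u_\epsilon\|^2\le(1+\epsilon^2)\big(h^{2s}\|u\|_{\mathcal H}^2+\epsilon\|u\|^2\big).$$

Since $u=Pu_\epsilon$, we have $\|u_\epsilon\|_{\mathcal H}^2=\|u\|_{\mathcal H}^2+\|u_\epsilon-u\|_{\mathcal H}^2$. Lemma S1(2) now gives, with $C$ independent of $\epsilon$,

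$$h^{2s}\,\mathrm E\|u_\epsilon-u\|_{\mathcal H}^2\le C\epsilon,\qquad \mathrm E\|u_\epsilon\|^2\le\mathrm E\|u\|^2+C\epsilon.$$

Split the $L^2$ inner product below over the sets $G$ and $G^c$ of Lemma S1(3). This yields

$$\mathrm E\|u_\epsilon-u\|^2=\mathrm E\|u_\epsilon\|^2-\mathrm E\|u\|^2-2\,\mathrm{Re}\,\mathrm E\langle u_\epsilon-u,u\rangle\le C\big(\epsilon+C_\eta\sqrt\epsilon+\eta\big).$$

Let $n\to\infty$, then $\epsilon\to0$, and then $\eta\to0$. ∎

## S2. Proofs of theorems

### Proof of Theorem 3.1

Unless stated otherwise, $u=P\phi_k$.

**(a)** The first two bounds follow from Lemma S1. We have $u[k]=\lambda_k\|u\|_{\mathcal H}^2\in[0,1]$, so

$$\mathrm E\,u[k]\le Cn^{2a}(1+|k|)^{-2s}.$$

Since $\tau_n(k,k)=\mathrm E(1-u[k])^2$, the third bound follows. We also record that

$$\tau_n(S,k)=1-2\,\mathrm E\,u[k]+\sum_{j\in S}\mathrm E|u[j]|^2\qquad(k\in S).\tag{S11}$$

**(b)** Fix $\epsilon$. For the data $\phi_k(x_i)$ and for random signs, $\mathrm E\|u_\epsilon\|^2$ equals, respectively,

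$$\mathrm E\Big|\sum_{t\in Y}e^{2\pi ihk\cdot t}\Lambda(t;Y)\Big|^2\qquad\text{and}\qquad\mathrm E\sum_{t\in Y}\Lambda(t;Y)^2.$$

Given $|Y|=\nu$, the points of $Y$ are independent and uniform in a ball that does not depend on $n$. By (S4) and the Riemann–Lebesgue lemma, each off-diagonal term in the first expression has conditional mean tending to $0$ as $h|k|\to\infty$.

The law of $\nu$ converges to a Poisson law. The bounds $\Pr(\nu=m)\le C^m/m!$ and (S4) justify dominated convergence in $\nu$. So both expressions have the same limit, which depends only on $\epsilon,d,s$.

By Lemma S2, these limits are Cauchy as $\epsilon\to0$, and $\mathrm E\|u\|^2$ converges to their limit for both kinds of data. Call it $\kappa-1$. Then (S11) gives (b). The inequality $\kappa>1$ will follow from (d).

**(c)** Let $u_\epsilon^{(i)}$ be the local rule computed without node $i$. It differs from $u_\epsilon$ only within distance $2Rh$ of $x_i$. At a point $x$, both functions are bounded by $C_\epsilon\Omega^{1/2}$, because the polynomial competitor in Lemma S2 serves for both. The Efron–Stein inequality, Cauchy–Schwarz, and (S4) give

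$$\mathrm{Var}\,u_\epsilon[j]\le\sum_i\mathrm E\big|(u_\epsilon-u_\epsilon^{(i)})[j]\big|^2\le C_\epsilon h^d\,\mathrm E[\nu\,\Omega]\le C_\epsilon/n .$$

Translation invariance gives $\mathrm E\,u[j]=0$ for $j\ne k$. So for $|k|>\eta/h$,

$$\tau_n(\{|j|\le\eta/h\},k)=\sum_{|j|\le\eta/h}\mathrm{Var}\,u[j]\le2\,\mathrm E\|u-u_\epsilon\|^2+C_\epsilon(\eta^d+1/n).$$

For $|k|\le\eta/h$, Lemma S1(1) gives $\tau_n(\mathbb Z^d,k)\le C(h+\eta)^{2s}$. Choose $\epsilon$, then $\eta$, and then $n_0$.

**(d)** We first bound $\mathrm E\|u\|_{\mathcal H}^2$ from below. On average, a fixed fraction of the cubes of generation $0$ contain a node, and $|u|=1$ at every node. By (S1), there is $c_0>0$ such that for $0<\eta<1$,

$$c_0\le h^{2s}\mathrm E\|u\|_{\mathcal H}^2+\mathrm E\|u\|^2\le C\eta^{-2s}h^{2s}\,\mathrm E\|u\|_{\mathcal H}^2+\sum_{|j|\le\eta/h}\mathrm E|u[j]|^2.$$

By (c), the last sum is at most $c_0/2$ for a suitable fixed $\eta$, provided that $n$ is large and $|k|\ge1/h$. For such $n$ and $k$, we get $h^{2s}\mathrm E\|u\|_{\mathcal H}^2\ge c_1>0$.

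Let $\delta>0$ be small. Call a node *isolated* if no other node lies within distance $2\delta h$. Take a smooth $\psi$ supported in the unit ball with $\psi(0)=1$, and put

$$v=\sum_{i\text{ isolated}}y_i\,\psi\Big(\frac{\cdot-x_i}{\delta h}\Big).$$

The supports are disjoint, so $\|v\|\le C\delta^{d/2}$ and $\|v\|_{H^{2s}}\le C_\delta h^{-2s}$.

The function $u-Pv$ is the least-norm interpolant of data that are bounded by $1$ and vanish at the isolated nodes. A given $D^*$ contains a non-isolated node with probability at most $C\delta^d$. By (S4), (S5), and Hölder's inequality,

$$h^{2s}\,\mathrm E\|u-Pv\|_{\mathcal H}^2\le C\delta^{d/4}.$$

Let $\Pi$ be the projection onto the frequencies $|j|\ge K/h$. Then

$$\|u\|_{\mathcal H}^2=\langle u,u-Pv\rangle_{\mathcal H}+\langle u,(I-\Pi)v\rangle_{\mathcal H}+\langle\Pi u,v\rangle_{\mathcal H}.$$

We have $\|(I-\Pi)v\|_{\mathcal H}\le C_Kh^{-s}\|v\|$ and $|\langle\Pi u,v\rangle_{\mathcal H}|\le C\|\Pi u\|\,\|v\|_{H^{2s}}$. Multiplying by $h^{2s}$ and taking expectations,

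$$c_1\le C\delta^{d/8}+C_K\delta^{d/2}+C_\delta\big(\mathrm E\|\Pi u\|^2\big)^{1/2}.$$

For small $\delta$, this gives $\mathrm E\|\Pi u\|^2\ge2b$ with $b=b(K)>0$. Choose $K'\ge\max(K,1)$ so that $2\,\mathrm E\,u[k]\le b$ for $|k|\ge K'/h$, and apply (S11). ∎

### Proof of Theorem 3.2

**(i)** Put $A_l(k)=\mathrm E\|Q_L\cdots Q_l\phi_k\|^2$ and $A_{L+1}\equiv1$. By (3.1) and the independence of the levels,

$$A_l(k)=\sum_j\tau_{M_l}(j,k)A_{l+1}(j),\qquad \mathrm E\|Q_L\cdots Q_1e\|^2=\sum_kA_1(k)|e[k]|^2 .$$

Since $2a>1$, we have $\sum_{i\ge l}M_i^{2a}\le N_l^{2a}$. Theorem 3.1(a) then gives

$$\prod_{i\ge l}\tau_{M_i}(k,k)\ge\pi(K):=1-CK^{-2s}\qquad\text{for }|k|\ge KN_l^{1/d}.\tag{S12}$$

All the factors are at most $1$, so partial products obey the same bound.

Take $K\ge K_0$ with $\pi(K_0)>0$, and let $\alpha_l=\inf\{A_l(k):|k|\ge KN_l^{1/d}\}$. Suppose that $l<l'$ satisfy two conditions:

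- The set $S_l=\{|j|\ge K_0N_{l+1}^{1/d}\}$ has $\tau_{M_l}(S_l,k)\ge1+b$ for all $|k|\ge KN_l^{1/d}$.
- Either $l'=L+1$, or $KN_{l'}^{1/d}\le K_0N_{l+1}^{1/d}$.

Let $|k|\ge KN_l^{1/d}$. By (S12), the term $j=k$ contributes at least $\pi(K)\alpha_{l'}$ to $A_l(k)$. The terms $j\in S_l\setminus\{k\}$ have total weight at least $b$, and each has $A_{l+1}(j)\ge\pi(K_0)\alpha_{l'}$. Hence

$$\alpha_l\ge\big(\pi(K)+b\,\pi(K_0)\big)\,\alpha_{l'}.\tag{S13}$$

At a $q$-drop, $M_l\ge(q-1)N_{l+1}$. This has two consequences. First, $S_l$ contains $\{|j|\ge K_0(q-1)^{-1/d}M_l^{1/d}\}$. Second, for any fixed $n_0$, all but a bounded number of the $q$-drops have $M_l\ge n_0$. We discard the others.

For an arbitrary $q>1$, choose $K_0$ with $\pi(K_0)\ge1/2$. Theorem 3.1(d) supplies $b>0$ for which the first condition holds at the remaining drops, for all large $K$. Fix such a $K$ with $\pi(K)\ge1-b/4$. Choose an integer $p$ with $q^p\ge(K/K_0)^d$, and retain every $(p+1)$-th drop. Consecutive retained drops satisfy the second condition. By (S13), each retained drop gains a factor $1+b/4$.

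For a prescribed $1<\rho<\kappa$, choose $b$ with $\rho<1+b<\kappa$. By Theorem 3.1(b) and (c), there are $\eta,K',n_0$ such that

$$\tau_n(\{|j|>\eta n^{1/d}\},k)\ge1+b\qquad\text{for }n\ge n_0,\ |k|\ge K'n^{1/d}.$$

Take $K=K_0\ge K'$ with $(1+b)\pi(K)\ge\rho$. If $K(q-1)^{-1/d}\le\eta$, both conditions hold for consecutive remaining drops. Each of them then gains a factor $\rho$.

In both cases, (S12) gives $\alpha_1\ge\pi(K)\alpha_l$ for the first retained drop $l$, or for $l=L+1$ if there is none. This proves (i).

**(ii)** Let $E_l=\mathrm E\|Q_l\cdots Q_1e\|^2$, and let $C_0=\sup_{n,k}\tau_n(\mathbb Z^d,k)$. Choose $\varepsilon>0$ with $(\kappa+\varepsilon)\rho+C_0\varepsilon\le\rho^2$. By Theorem 3.1(b), there is $K$ such that $\tau_n(\mathbb Z^d,k)\le\kappa+\varepsilon$ for large $n$ and $|k|\ge Kn^{1/d}$.

For large $q$, Theorem 3.1(c) shows that after level $l$ the frequencies below $KM_{l+1}^{1/d}$ carry mean energy at most $\varepsilon E_{l-1}$. Thus

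$$E_1\le C_0E_0,\qquad E_{l+1}\le(\kappa+\varepsilon)E_l+C_0\varepsilon E_{l-1}.$$

Induction gives $E_l\le C\rho^lE_0$. ∎

### Proof of Theorem 4.1

**Upper bounds.** Fix $\rho>\kappa$, and take $q\ge1$ from Theorem 3.2(ii). Use only the levels $l_1<\dots<l_J$, with sample sizes satisfying $m_j\ge qm_{j+1}$ and $m_J\ge q$. Put $l_0=0$.

Group the terms of (2.2) with $l_{j-1}<l\le l_j$. Apply Theorem 3.1(a) to the first projection in each group, and Theorem 3.2(ii) to the remaining ones. This gives

$$g(M)\le C\sum_{j=1}^J\rho^{(J-j)/2}\,m_j^{-a}\,e^{-\beta l_{j-1}}+Ce^{-\beta l_J}.\tag{S14}$$

Let $p$ be a large fixed integer. For $\theta\ge1$, define

$$l_j=\lceil\theta l_{j-1}\rceil+p\quad(\theta>1),\qquad l_j=l_{j-1}+p+\Big\lceil\frac{j\log\rho}{2a\gamma}\Big\rceil\quad(\theta=1).$$

Let $\bar J$ be the number of $j\ge1$ with $e^{\gamma l_j}\le T$, and put $T'=T/(2q\bar J)$. Use the $J\le\bar J$ levels with $e^{\gamma l_j}\le T'$, and take $m_j=\lceil qT'e^{-\gamma l_j}\rceil$. The cost is at most $T$, and the conditions on $m_j$ hold once $e^{\gamma p}\ge2q$. Since $e^{\gamma l_{J+1}}>T'$, (S14) gives

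$$g(M)\le CT'^{-a}\sum_{j=1}^{J+1}\rho^{(J-j)/2}e^{a\gamma(l_j-\theta l_{j-1})}\le CT^{-a}\,\bar J^{1+a}\rho^{\bar J/2}.$$

For $\theta>1$, we have $\bar J\le\log\log T/\log\theta+C$. For $\theta=1$, we have $l_j\ge j^2\log\rho/(4a\gamma)$, so $\bar J\le2\sqrt{a\log T/\log\rho}$. Letting $\rho\downarrow\kappa$ proves both upper bounds.

For $\theta<1$, fix $\gamma'\in(\beta/a,\gamma)$. Take $l_j=pj$ and $m_j=\lceil qe^{\gamma'p(J-j)}\rceil$. The cost is $O(e^{\gamma pJ})$. For large $p$, the terms of (S14) decay geometrically in $J-j$, so $g(M)=O(e^{-\beta pJ})$. The largest affordable $J$ gives $O(T^{-\beta/\gamma})$.

**Lower bounds.** Let $M$ be any allocation of cost at most $T$. Put

$$L=\lfloor\gamma^{-1}\log T\rfloor,\qquad z_l=\log(T/N_l),\qquad \omega=\max\{1,\log(T^ag(M))\}.$$

No level beyond $L$ is sampled. Taking only $\Delta_{L+1}$ nonzero, and constant, gives $g(M)\ge cT^{-\beta/\gamma}$. This settles the case $\theta<1$.

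The budget implies $N_l\le1+Te^{-\gamma l}$. Hence

$$z_l\ge\gamma l-C\quad(1\le l\le L+1),\qquad z_{L+1}=\log T.\tag{S15}$$

Next take only $\Delta_l$ nonzero. Let it be a multiple of $\cos(2\pi k\cdot x)$ with $|k|=\lceil KN_l^{1/d}\rceil$ and $\mathcal H$-norm $e^{-\beta l}$. Apply Theorem 3.2(i) to the levels from $l$ onward. If $J_q(l)$ counts the $q$-drops among them, then $g(M)^2\ge ce^{-2\beta l}N_l^{-2a}\rho^{J_q(l)}$. Therefore

$$az_l-\beta l+\tfrac12J_q(l)\log\rho\le\omega+C\qquad(1\le l\le L+1).\tag{S16}$$

This holds for every pair $(q,\rho)$ allowed by Theorem 3.2(i). Taking $l=1$,

$$z_1\le C\omega,\qquad J_q\le C_q\,\omega\quad\text{for every }q>1.\tag{S17}$$

Now fix $1<\rho<\kappa$ and a correspondingly large $q$. Call the $q$-drops *steep*. Let $\eta>0$. By (S17), at most $C_\eta\omega$ levels have increment $z_{l+1}-z_l\ge\eta$. A non-steep level has increment below $\log q$. Consequently,

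$$\text{the increments of any $t$ non-steep levels sum to at most }\eta t+C\omega,\tag{S18}$$

where $C$ depends on $\eta$ and $q$.

*The case $\theta=1$.* Suppose that $l$ is steep and is followed by exactly $i$ steep levels. Use (S16) at $l+1$ and (S15) at $l$. Since $\beta=a\gamma$,

$$a(z_{l+1}-z_l)\le\omega+C-\tfrac i2\log\rho .$$

Summing the positive parts over $i\ge0$ shows that the steep increments total at most $\omega^2/(a\log\rho)+C\omega$. By (S15), (S17), and (S18),

$$\log T\le\eta L+\frac{\omega^2}{a\log\rho}+C\omega .$$

Since $\eta>0$ and $\rho<\kappa$ are arbitrary, $\omega\ge(1-o(1))\sqrt{a\log\kappa\,\log T}$.

Each steep increment is at most $C\omega$. So the same count also gives $\log T\le\eta L+C\omega(J_q+1)$.

*The case $\theta>1$.* Fix $\theta'>\theta$, and put $\eta=\gamma(1-\theta/\theta')/2$. If $l'=\lceil\theta'l\rceil\le L+1$, then (S15) and (S16) give

$$z_{l'}-z_l\ge\gamma l'-\theta\gamma l-C\omega\ge2\eta l'-C\omega.$$

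For $l\ge C_1\omega$, with $C_1$ large, this exceeds the bound $\eta l'+C\omega$ from (S18). So $[l,l')$ contains a steep level. Iterating $l\mapsto\lceil\theta'l\rceil$ from $l=\lceil C_1\omega\rceil$ gives

$$J_q\ge\frac{\log(L/\omega)}{\log\theta'}-C .$$

By (S16) at $l=1$,

$$\omega\ge\frac{\log\rho}{2\log\theta'}\,(\log L-\log\omega)-C.$$

Since $\rho<\kappa$ and $\theta'>\theta$ are arbitrary, $\omega\ge\big(\frac{\log\kappa}{2\log\theta}-o(1)\big)\log\log T$.

**The number of drops.** For allocations attaining the asymptotics, the upper bounds on $J_q$ follow from (S17). The two cases above give the lower bounds for all large $q$. They extend to every $q>1$, because $J_q$ is nonincreasing in $q$. ∎

### Proof of Corollary 4.2

Let $\ell$ be the last sampled level, with $\ell=0$ if there is none. For $l\le\ell$,

$$N_{l+1}\le1+\frac{M_l}{q-1}\le\frac{qM_l}{q-1}.$$

So every such level is a $(2-1/q)$-drop, and (S17) gives $\ell\le C\omega$. Since $N_{\ell+1}=1$, (S16) at $\ell+1$ gives $a\log T\le\beta(\ell+1)+\omega+C$. Hence $\omega\ge c\log T$. ∎

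### Proof of Proposition 4.3

Let $L=\lfloor\gamma^{-1}\log T\rfloor$. Take $M_l=\lfloor T\pi_le^{-\gamma l}\rfloor$ for $l\le L$, where $\sum_l\pi_l\le1$. The triangle inequality and Theorem 3.1(a) bound the root mean square of $\sum_lQ_l\Delta_l$ by

$$CT^{-a}\sum_{l\le L}\pi_l^{-a}e^{(a\gamma-\beta)l}+Ce^{-\beta L}.$$

Choose the weights as follows:

- For $\theta>1$, take $\pi_l=1/(2l^2)$.
- For $\theta=1$, take $\pi_l=1/L$.
- For $\theta<1$, take $\pi_l=(1-e^{-\sigma})e^{-\sigma(L-l)}$ with $0<\sigma<\gamma(1-\theta)$.

In each case $M_l$ is nonincreasing, and the stated bound follows. ML2MC evaluates two solvers per input, which at most doubles the cost. ∎

## S3. Neural Tangent Kernel

We verify (2.1) for the example of Section 2.1. The argument uses endpoint expansions, as in [19].

The normalized inner product of two inputs with phase difference $x$ is $t(x)=d^{-1}\sum_i\cos2\pi x_i$. Let $A_0(\varrho)=1-\pi^{-1}\arccos\varrho$, and let $A_1$ be its primitive with $A_1(1)=1$. The NTK recursion [17] for ReLU layers with biases has the form

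$$\varrho_1=\frac{t+b_0}{1+b_0},\qquad \varrho_{i+1}=\frac{A_1(\varrho_i)+b_i}{1+b_i},$$

$$\Theta_1=c_0\varrho_1,\qquad\Theta_{i+1}=c_i\varrho_{i+1}+c_i'\,\Theta_iA_0(\varrho_i),$$

with positive constants. Let $\Theta=\Theta_i$ for some $i\ge2$. For $x\ne0$, all the correlations lie in $(-1,1)$, so $\Theta$ is smooth there.

Near $\varrho=1$, both $A_0$ and $A_1$ are analytic in $\sqrt{1-\varrho}$. The linear coefficient of $A_0$ is negative, and $1-A_1(\varrho)\sim1-\varrho$. By induction, each $\sqrt{1-\varrho_i}$ is analytic in $\sqrt{1-t}$ with a simple zero. It follows that $\Theta$ is analytic in $\sqrt{1-t}$ with a negative linear coefficient.

Since $1-t=2\pi^2|x|^2/d+O(|x|^4)$, near the origin we have

$$\Theta=(\text{smooth})-c|x|+r(x),\qquad c>0,\qquad \partial^\alpha r=O(|x|^{3-|\alpha|}).$$

After localization, $r$ has $d+2$ integrable derivatives, so it contributes $O(|k|^{-d-2})$ to $\lambda_k$. The term $-c|x|$ contributes $(c'+o(1))|k|^{-d-1}$ with $c'>0$.

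Finally, $\Theta$ is a power series in $\varrho_1$ with nonnegative coefficients. Infinitely many of them are nonzero, because $\Theta$ is not smooth. The function $\varrho_1^m$ has nonnegative Fourier coefficients, and its $k$-th coefficient is positive when $m\ge\sum_i|k_i|$. Hence every $\lambda_k$ is positive, and $\Theta/c'$ satisfies (2.1) with $s=(d+1)/2$. In particular, the constant $\kappa$ does not depend on the depth of the network.
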